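# The Aggregation Floor in Federated Learning with High-Dimensional Device-Specific Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated learning methods share one part of the model and keep the rest device-specific, expecting the shared part to be learned as if all data were pooled. We determine when this is possible and what can be achieved when it is not. Consider strongly convex M-estimation with $K$ devices, $n$ samples per device, $p$ shared coordinates, $d\le n$ device-specific coordinates, and risks whose gradients have Hölder smoothness $s\ge1$. We prove that the minimax squared error for the shared part is of order

$$\frac{p}{nK}+\left(\frac{d^2}{n\{d+(n\wedge\log K)\}}\right)^{s},$$

with constants free of $n$, $K$, $p$ and $d$. The second term is a floor that no aggregation method removes. It stays at $(d/n)^s$ until $K$ is exponential in $d$, and infinitely many devices only reduce it to $(d/n)^{2s}$. The upper bound requires no likelihood and only two moments of the gradient. It is attained by a procedure, FedProfile, in which each device sends one vector. We also determine the minimax rate when the shared part varies smoothly across neighboring devices.

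**Keywords:** federated learning, structured heterogeneity, incidental parameters, bias reduction, minimax rates

## 1. Introduction

Federated learning trains models on data that remain on many separate devices (McMahan et al., 2017). Because devices differ, many methods divide the parameter into a shared component $\phi\in\mathbb R^p$ and device-specific components $\nu_k\in\mathbb R^d$ (Collins et al., 2021; Pillutla et al., 2022). The baseline estimator for this design is

$$(\widehat\phi^{(\mathrm{joint})},\widehat\nu_1,\dots,\widehat\nu_K)=\arg\min_{\phi,\nu_1,\dots,\nu_K}\frac1K\sum_{k=1}^K\widehat L_k(\phi,\nu_k),$$

where $\widehat L_k$ is the empirical risk of device $k$ on its $n$ samples. If the devices agree exactly on $\phi$, one hopes for the pooled rate $p/(nK)$.

The obstacle is that each $\nu_k$ is seen through only $n$ samples. Its estimation error affects $\phi$ nonlinearly, so the resulting errors need not cancel across devices. This is the *incidental parameter problem* of Neyman and Scott (1948).

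Zhao et al. (2023) characterized the trade-off between aggregation and heterogeneity when heterogeneity is the distance between whole parameter vectors. They left open the structured case, in which some components are shared and both parts may be high-dimensional. The basic question there is: *How accurately can the shared component be learned when the device-specific components are unknown, unrelated and high-dimensional?*

Two extreme cases show what is at issue. If the loss is a function of $\phi$ plus a function of $\nu$, the specific components are harmless and the pooled rate is attainable. If the components interact and there is only one device, we face a high-dimensional functional estimation problem, where an error of order $(d/n)^s$ is known to be unavoidable in related models (Koltchinskii and Zhilova, 2021). Neither case says how this error responds to more devices.

The closest work with many devices is Bonhomme et al. (2024). For likelihood models with nuisance parameters of bounded dimension, they construct estimating equations orthogonal to any order $q$ and obtain the pooled rate when $K=o(n^q)$. This is a sufficient condition for one family of methods. It leaves open the best accuracy for larger $K$, the effect of dimension, and the case without a likelihood.

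In this paper, we answer the question with matching upper and lower bounds. The contributions are as follows.

- In Section 3 we construct local estimators with an optimal balance of bias and variance for aggregation over $m$ devices. The main new tool is a change of variables that approximates an implicitly defined minimizer by a polynomial in the data distribution, with sharp dependence on the dimension.

- In Section 4.2 we combine these estimators into FedProfile, which attains the rate in the abstract with one message from each device.

- In Section 4.3 we prove that no estimator improves this rate, even with access to all raw data. To our knowledge, this is the first minimax rate for the incidental parameter problem that is sharp jointly in $n$, $K$, $p$ and $d$.

- In Section 5 we allow the shared component to have the federated smoothness of Zhao et al. (2023), and obtain the minimax rate in that setting.

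### 1.1. Related Work

**Incidental parameters.** Analytical and jackknife corrections for panel models were developed by Hahn and Newey (2004) and Dhaene and Jochmans (2015). Bonhomme et al. (2024) give corrections of any fixed order, and Beyhum et al. (2026) give an infinite-order correction for average effects. These works treat nuisance parameters of fixed dimension. A related bias limits one-shot averaging with identically distributed machines (Zhang et al., 2013). Multilevel methods reduce the bias of a minimizer using a random number of samples (Asi et al., 2021), whereas our devices have exactly $n$.

**High-dimensional functional estimation.** The rate $1/n+(d/n)^s$ for a known smooth functional was established by Koltchinskii and Zhilova (2021) and Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026). We borrow from Koltchinskii and Li the evaluation of Taylor terms at independent estimates. In our problem the function being expanded is unknown, and a low-bias base estimator must itself be built. For Z-estimators, Lin et al. (2024) show that the jackknife is root-$n$ consistent for $d$ up to about $n^{2/3}$. Their assumptions allow unbounded sample Jacobians and are not nested with ours.

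**Polynomial methods.** Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). The scales $(n\log K)^{-1/2}$ and $1/n$ appear in learning a population of binomial parameters (Tian et al., 2017; Vinayak et al., 2019), which parallels our case $d=s=1$. The scale $d/n$ appears in the multivariate Jackson theorem of Newman and Shapiro (1964). Our change of variables is the one behind the Kac–Rice formula (Azaïs and Wschebor, 2009). Our preliminary estimators use the median-of-means principle (Hsu and Sabato, 2016; Lugosi and Mendelson, 2019).

## 2. Preliminaries

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$, and $\wedge$ and $\vee$ for minimum and maximum. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for linear and multilinear maps. The $j$th derivative of $F$ is $D^jF$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

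Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the quantities $(\mu,\eta,\sigma,s,B)$ introduced below. Estimators may use these quantities and may be randomized.

### 2.2. Problem Setup

Device $k\in[K]$ holds $n$ i.i.d. samples from an unknown distribution $P_k$, independently of the other devices. The parameter is $\theta=(\phi,\nu)\in\mathbb R^p\times\mathbb R^d$, with $p,d\ge1$. For a known measurable loss $\ell$, let $L_k(\theta)=\mathbb E_{Z\sim P_k}\ell(\theta,Z)$, assumed finite, and

$$\theta_k^*=(\phi_k^*,\nu_k^*)=\arg\min_\theta L_k(\theta).$$

Fix $s\ge1$ and $B>0$, and put $r=\lceil s\rceil-1$. For $s>1$, a Lipschitz map $F$ is *$s$-smooth* if it is $r$ times differentiable, $\|D^jF\|\le B$ for $2\le j\le r$, and

$$\|D^rF(x)-D^rF(y)\|\le B\|x-y\|^{s-r}\quad\text{for all }x,y.$$

Every Lipschitz map is called $1$-smooth.

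**Assumption 1 (Loss function)** *For every $z$, the function $\ell(\cdot,z)$ is $\mu$-strongly convex and has an $\eta$-Lipschitz gradient, where $0<\mu<\eta$.*

**Assumption 2 (Gradient noise)** *For every $\theta$ and $k$, $\operatorname{Cov}_{Z\sim P_k}(\nabla\ell(\theta,Z))\preceq\sigma^2I$, where $\sigma>0$.*

**Assumption 3 (Risk smoothness)** *Each $\nabla L_k$ is $s$-smooth.*

Assumption 1 is that of Zhao et al. (2023). Assumption 2 imposes their variance bound on each direction, which is the scaling of their Gaussian model. Assumption 3 concerns only the population risks and is vacuous for $s=1$. No relation among $\nu_1^*,\dots,\nu_K^*$ is assumed.

For real $m\ge1$, define

$$b(m)=\left(\frac{d^2}{n\{d+(n\wedge\log m)\}}\right)^s,\qquad \rho(m)=\rho_{p,d}(m)=\frac{p}{nm}+b(m).$$

## 3. General Debiased Estimators

Averaging over $m$ devices divides variance by $m$ but need not reduce bias. A device should therefore accept a larger variance in return for a smaller bias. We study this exchange for a general quantity evaluated at the root of an estimating equation.

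**Definition 1 (Local system)** *A local system of size $(p,d)$ consists of a known measurable map $f(\nu,z)=(g(\nu,z),\lambda(\nu,z))\in\mathbb R^p\times\mathbb R^d$, $\nu\in\mathbb R^d$, and an unknown distribution of $Z$, such that:*

1. *$f(\cdot,z)$ is $(\eta+1)$-Lipschitz and $\langle\lambda(\nu,z)-\lambda(\nu',z),\nu-\nu'\rangle\ge\mu\|\nu-\nu'\|^2$ for all $z,\nu,\nu'$;*
2. *$\operatorname{Cov}(f(\nu,Z))\preceq\sigma^2I$ for all $\nu$;*
3. *$F=(G,\Lambda)=\mathbb Ef(\cdot,Z)$ is $s$-smooth.*

*Its root is $\nu^\circ=\Lambda^{-1}(0)$ and its target is $\tau=G(\nu^\circ)$.*

The root is well defined because a strongly monotone Lipschitz map is a bi-Lipschitz bijection of $\mathbb R^d$.

**Theorem 1 (Local debiasing)** *Let $d\le2n$ and $m\ge1$. For a local system of size $(p,d)$, there is an estimator $Y$, computed from $f$ and $n$ samples, such that*

$$\|\mathbb EY-\tau\|^2+\frac1m\mathbb E\|Y-\tau\|^2\lesssim\rho(m).\tag{1}$$

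Two constructions prove the theorem. When $n\wedge\log m\lesssim d$, we take a bounded number of Newton steps. Each step is evaluated on independent copies of the previous iterate, so that the *mean* of the iterate approaches the root although the iterate itself stays noisy. This needs only a bounded number of local fits and gradient averages, and one Jacobian.

For larger $m$, corrections of bounded order no longer give (1). We start instead from the identity

$$\int G(\nu)\,\kappa(\Lambda(\nu))\det D\Lambda(\nu)\,d\nu=\int G(\Lambda^{-1}(u))\,\kappa(u)\,du.\tag{2}$$

If the kernel $\kappa$ is concentrated near zero, the right side is close to $\tau$. The left side contains no inverse function. Once $\kappa$ is replaced by a polynomial, its integrand is a polynomial in expectations and has an unbiased estimator. A polynomial of degree $N$ resolves the scale $d/\sqrt{nN}$ at a variance cost exponential in a small multiple of $N$. This permits $N\asymp n\wedge\log m$.

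A first consequence is that heterogeneity can be cancelled by aggregation with arbitrary real weights.

**Corollary 1 (Signed weights)** *Suppose Assumptions 1–3 hold and $p+d\le n$. For nonzero $w\in\mathbb R^K$, let $W=\sum_j|w_j|$ and $m=W^2/\sum_jw_j^2$. There are local estimators $Y_1,\dots,Y_K$ such that, for every $k$,*

$$\mathbb E\Big\|\sum_jw_jY_j-\theta_k^*\Big\|^2\le2\Big\|\sum_jw_j\theta_j^*-\theta_k^*\Big\|^2+CW^2\rho_{p+d,\,p+d}(m).$$

The corresponding bound of Zhao et al. (2023) requires nonnegative weights and contains $\sum_jw_j\|\theta_j^*-\theta_k^*\|^2$, in which opposite deviations cannot cancel.

## 4. Optimal Aggregation Method

We now turn to the shared component. Section 4.1 defines the problem, Section 4.2 gives the estimator, and Section 4.3 establishes its optimality.

### 4.1. Shared Components

**Definition 2 (Minimax risk)** *For a loss $\ell$ satisfying Assumption 1, let $\mathcal P_K(\ell)$ consist of all $(P_1,\dots,P_K)$ that satisfy Assumptions 2 and 3 and have $\phi_1^*=\dots=\phi_K^*=:\phi^*$. Define*

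$$\mathcal R_K=\sup_\ell\ \inf_{\widehat\phi}\ \sup_{\mathcal P_K(\ell)}\mathbb E\|\widehat\phi-\phi^*\|^2,$$

*where the estimator knows $\ell$ and sees all $nK$ samples.*

The natural objects to aggregate are the *profile risks* $Q_k(\phi)=\min_\nu L_k(\phi,\nu)$. Each is minimized at $\phi_k^*$. For fixed $\phi$, the map $f(\nu,z)=\nabla\ell((\phi,\nu),z)$ defines a local system of size $(p,d)$ under $P_k$, and its target is $\nabla Q_k(\phi)$.

### 4.2. FedProfile: Aggregating Debiased Profile Gradients

Given distinct devices $j_1,\dots,j_m$, FedProfile proceeds as follows.

1. Device $j_1$ computes an initial estimate $\phi^{(1)}$. If $p\ge d$, it uses the shared component of its local empirical minimizer. If $p<d$, it applies Theorem 1 with $m=1$ to the system $f(\theta,z)=(\phi,\nabla\ell(\theta,z))$ of size $(p,p+d)$.

2. For $t=2,\dots,m$, device $j_t$ receives $\phi^{(t-1)}$ and returns the estimate $Y_t$ of $\nabla Q_{j_t}(\phi^{(t-1)})$ given by Theorem 1 with parameter $m$. The server sets
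$$\phi^{(t)}=\phi^{(t-1)}-\gamma_tY_t,\qquad\gamma_t=\frac{2}{\mu(t+t_0)},\qquad t_0=\frac{8\eta^2}{\mu^2}.$$

3. The output is $\phi^{(m)}$.

**Theorem 2** *Suppose Assumptions 1–3 hold and $d\le n$. For every $k\in[K]$, FedProfile satisfies*

$$\mathbb E\|\phi^{(m)}-\phi_k^*\|^2\lesssim\frac1m\sum_{t=1}^m\|\phi_{j_t}^*-\phi_k^*\|^2+\frac{p}{nm}+b(m).\tag{3}$$

The first two terms form the aggregation–heterogeneity trade-off for the shared component alone. The specific components enter only through $b(m)$, however far apart they are. There is no restriction on $p$.

### 4.3. Minimax Lower Bounds

Our main result shows that the last term in (3) belongs to the problem itself.

**Theorem 3 (Minimax rate)** *For all $p,K\ge1$ and $1\le d\le n$,*

$$\mathcal R_K\asymp\frac{p}{nK}+\left(\frac{d^2}{n\{d+(n\wedge\log K)\}}\right)^s.$$

*FedProfile on all $K$ devices attains this rate. If $d>n$, then $\mathcal R_K\gtrsim1$ for every $K$.*

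The lower bound uses two populations of specific components whose moments agree to high order. The two populations generate nearly the same data, while a single smooth loss assigns them different shared components. The resulting floor has three regimes.

| Number of devices | Order of $b(K)$ |
|---|---|
| $\log K\le d$ | $(d/n)^s$ |
| $d\le\log K\le n$ | $\{d^2/(n\log K)\}^s$ |
| $\log K\ge n$ | $(d/n)^{2s}$ |

**Example 1 (No additional smoothness)** If $s=1$ and $\log K\lesssim d$, the rate is $p/(nK)+d/n$. When $p\le d$, no method improves on the order of local training in the worst case, even though the target is identical on all devices.

**Example 2 (Smooth risks)** If $\log K\lesssim d$, the pooled rate is attainable exactly when $K\lesssim pn^{s-1}/d^s$. Further devices give no improvement in order until $\log K$ exceeds $d$.

**Example 3 (One device)** If $K=p=1$, the rate is $1/n+(d/n)^s$. A coordinate of the population minimizer is therefore estimable at the root-$n$ rate exactly when $d\lesssim n^{1-1/s}$.

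By contrast, the joint estimator retains its classical incidental parameter bias at every level of smoothness.

**Proposition 1 (Error of the joint estimator)** *For every $s\ge1$, $p,K\ge1$ and $d\le n$, there are a loss satisfying Assumption 1 and an instance in $\mathcal P_K(\ell)$ with $\mathbb E\|\widehat\phi^{(\mathrm{joint})}-\phi^*\|^2\gtrsim(d/n)^2$.*

## 5. Approximately Shared Components

Let $\pi(k,\cdot)$ be a known ordering of the devices with $\pi(k,1)=k$. Following Zhao et al. (2023), but constraining only the first component, we require

$$\|\phi_k^*-\phi_{\pi(k,j)}^*\|\le H(j/K)^\beta\quad\text{for all }k,j\in[K],\tag{4}$$

where $H,\beta>0$ are known. Fix a device $k$. Define $\mathcal R_{K,\beta}$ as in Definition 2, with target $\phi_k^*$, with (4) in place of exact sharing, and with the outer supremum taken over both $\ell$ and $\pi$.

**Theorem 4** *For $d\le n$, with constants that may also depend on $\beta$,*

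$$\mathcal R_{K,\beta}\asymp\rho(1)\wedge\min_{m\in[K]}\Big\{H^2(m/K)^{2\beta}+\frac{p}{nm}+b(m)\Big\}.$$

*The rate is attained by FedProfile on $\pi(k,1),\dots,\pi(k,m)$ for the best $m$.*

For instance, if $H=1$, $p\le nK$ and $\log K\lesssim d$, the rate is

$$\left\{\Big(\frac{p}{nK}\Big)^{2\beta/(2\beta+1)}\wedge\frac pn\right\}+\Big(\frac dn\Big)^s.$$

The term in braces is the FedKNN rate for a $p$-dimensional model. Arbitrary device-specific components add exactly the second term.

## 6. Discussion and Future Work

We have determined the cost of unknown device-specific parameters in strongly convex federated M-estimation. Three questions remain.

First, Assumption 1 bounds every sample Hessian, and our constants depend on this bound. Regression with isotropic features has sample Hessians whose norm grows with the dimension. Covering it would require, among other changes, a sharper estimator of the determinant in (2).

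Second, the lower bound is a worst case over losses. Some losses have no floor at all, and a characterization for each fixed loss would be valuable.

Third, FedProfile uses the model constants, including $s$, and we have not optimized the computation in the regime $\log K\gg d$. Adaptive and faster versions are left open.

## References

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In *Advances in Neural Information Processing Systems*, 2021.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. *arXiv:2605.05037*, 2026.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. *arXiv:2412.10304*, 2024.

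T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2), 2011.

W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. *arXiv:2604.01470*, 2026.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. In *International Conference on Machine Learning*, 2021.

G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. *The Review of Economic Studies*, 82(3), 2015.

J. Hahn and W. Newey. Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 72(4), 2004.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:2310.16129*, 2023.

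V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57(1), 2021.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. *arXiv:2411.02909*, 2024.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *Artificial Intelligence and Statistics*, 2017.

D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.

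J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1), 1948.

K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. In *International Conference on Machine Learning*, 2022.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Advances in Neural Information Processing Systems*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*, 2019.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 2013.

X. Zhao, H. Wang, and W. Lin. The aggregation–heterogeneity trade-off in federated learning. In *Conference on Learning Theory*, 2023.

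## Appendix A. Upper Bounds

Put $\bar\eta=\eta+1$ and $a=(s-1)\wedge1$. If $s>1$, then $DF$ is $a$-Hölder with constant $B$. We write $\widehat F=(\widehat G,\widehat\Lambda)$ for the average of $f(\cdot,Z_i)$ over a block of samples. Lemmas 4–7 are in Appendix C.

### A.1. Proof of Theorem 1

The two constructions have the following guarantees.

**Lemma 1** *If $d\le cn$ for a sufficiently small constant $c$, there is an estimator with*

$$\|\mathbb EY-\tau\|^2\lesssim(d/n)^s,\qquad\mathbb E\|Y-\tau\|^2\lesssim p/n+(d/n)^s.$$

**Lemma 2** *There are constants $c_1,\zeta_0\in(0,1/2]$ and $C_1$ such that, for every $\zeta\in(0,\zeta_0]$ and every integer $N$ with $d/\zeta^2\le N\le c_1n$, some estimator satisfies*

$$\|\mathbb EY-\tau\|^2\le C_\zeta\Big(\frac{d^2}{nN}\Big)^s+\frac{Ce^{-c_1N}}{n},\qquad\mathbb E\|Y-\tau\|^2\le\frac{Cp}{n}+\frac{C_\zeta e^{C_1\zeta N}}{n^{1+a}}.$$

*Only $C_\zeta$ depends on $\zeta$.*

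We also use the plug-in estimator $Y=\widehat G(\widehat\nu)$, where $\widehat\Lambda(\widehat\nu)=0$. By Definition 1,

$$\|\widehat\nu-\nu^\circ\|\le\|\widehat\Lambda(\nu^\circ)\|/\mu,\qquad\|Y-\widehat G(\nu^\circ)\|\le\bar\eta\|\widehat\nu-\nu^\circ\|.$$

Since $\widehat G(\nu^\circ)$ is unbiased for $\tau$,

$$\mathbb E\|\widehat\nu-\nu^\circ\|^2\lesssim\frac dn,\qquad\|\mathbb EY-\tau\|^2\lesssim\frac dn,\qquad\mathbb E\|Y-\tau\|^2\lesssim\frac{p+d}{n}.\tag{5}$$

**Proof of Theorem 1.** Fix $\zeta=\zeta_0\wedge\frac{c_1}{2C_1(s+1)}$, and then a sufficiently small constant $c_0$.

(i) If $d>c_0n$, then $b(m)\gtrsim1\gtrsim d/n$, and (5) gives (1).

(ii) If $c_0\log m<d\le c_0n$, then $b(m)\asymp(d/n)^s$, and Lemma 1 gives (1).

(iii) If $d\le c_0(n\wedge\log m)$, take $N=\lfloor(c_1n)\wedge(c_1^{-1}\log m)\rfloor$. For small $c_0$ we have $N\ge d/\zeta^2$, so Lemma 2 applies, and $\{d^2/(nN)\}^s\asymp b(m)$. Moreover,

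$$\frac{e^{-c_1N}}n\lesssim\frac1{nm}+e^{-c_1^2n}\lesssim\rho(m),$$

because $b(m)\gtrsim n^{-2s}$. This bounds the bias.

For the second moment, put $v=m^{1/(2s+2)}$, so that $e^{C_1\zeta N}\le v$. It remains to bound $v/(mn^{1+a})$. If $v\le n^a$, this is at most $1/(nm)$. Otherwise $n^{s-1}\le n^{sa}\le v^s$, and

$$\frac{v}{mn^{1+a}}\le\frac{v^{s+1}}{mn^s}=\frac1{n^s\sqrt m}\lesssim\frac1{\{n(1+\log m)\}^s}\le b(m).\qquad\blacksquare$$

### A.2. Proof of Lemma 1

For $s=1$, use (5). Assume $s>1$ and put $\varepsilon=\sqrt{d/n}\le1$. We use a number of disjoint blocks depending only on $s$, each of size of order $n$.

**Step 1: preliminary estimates.** Let $q$ be an integer depending only on $s$, fixed at the end. Compute the empirical root on each of $4q+1$ blocks, and keep the root whose median distance to these roots is smallest. If a majority of the roots lie within $t$ of $\nu^\circ$, the kept root lies within $3t$. By (5) and Markov's inequality, the majority condition fails with probability at most $(C\varepsilon/t)^{4q+2}$.

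Add an independent vector uniform on the ball of radius $n^{-1/2}$, and call the result $\widetilde\nu$. It has a density, and $\|\widetilde\nu-\nu^\circ\|_{L^q}\lesssim\varepsilon$. On a fresh block, compute the Jacobian estimate $\widehat D=(\widehat D_g,\widehat D_\lambda)$ of Lemma 4 at $\widetilde\nu$. Then

$$\xi=1+\varepsilon^{-1}\big(\|\widetilde\nu-\nu^\circ\|+\|\widehat D-DF(\widetilde\nu)\|\big)$$

satisfies $\|\xi\|_{L^q}\lesssim1$.

Until the last step we condition on $(\widetilde\nu,\widehat D)$. The symbol $\lesssim_\xi$ hides a constant times a power of $\xi$, with an exponent depending only on $s$ and not on $q$.

**Step 2: estimating $F$ at the mean of a random vector.** Choose $w_0,\dots,w_r$ with $\sum_{t=0}^rw_tt^i=\mathbf 1\{i=1\}$ for $0\le i\le r$. With $\widehat F$ computed on a fresh block, let $\Phi_0=\widehat F(\widetilde\nu)$ and, for $1\le j\le r$,

$$\Phi_j(x_1,\dots,x_j)=\Big(\prod_{l=1}^j\frac{\|x_l\|}{\varepsilon}\Big)\sum_{t\in\{0,\dots,r\}^j}w_{t_1}\cdots w_{t_j}\,\widehat F\Big(\widetilde\nu+\varepsilon\sum_{l=1}^jt_l\frac{x_l}{\|x_l\|}\Big).$$

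Set $\Phi_j=0$ if some $x_l=0$. Applied to the Taylor polynomial of $F$ of degree $r$, the weights extract the coefficient of $t_1\cdots t_j$. Hence, for fixed arguments,

$$\Phi_j=D^jF(\widetilde\nu)[x_1,\dots,x_j]+R_j+N_j,\tag{6}$$

where $R_j$ is deterministic, $N_j$ is centered, and

$$\|R_j\|\lesssim\varepsilon^s\prod_l\frac{\|x_l\|}\varepsilon,\qquad\|\operatorname{Cov}N_j\|\lesssim\frac1n\prod_l\frac{\|x_l\|^2}{\varepsilon^2}.$$

Let $X$ have mean $x$ and $\|X\|_{L^2}\lesssim_\xi\varepsilon$. Take independent copies $X_1,\dots,X_r$, independent of $\widehat F$, and define

$$S(X)=(S_g(X),S_\lambda(X))=\sum_{j=0}^r\frac1{j!}\Phi_j(X_1,\dots,X_j).$$

Independence, (6) and Taylor's theorem give

$$\|\mathbb ES(X)-F(\widetilde\nu+x)\|\lesssim_\xi\varepsilon^s.\tag{7}$$

To control the variance, define the seminorms

$$v_k(X)=\sup\{\|A(X-\mathbb EX)\|_{L^2}:\ \|A\|\le1,\ \operatorname{rank}A\le k\}.$$

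Uniformly in $k\ge1$,

$$v_k(S(X))\lesssim_\xi v_k(X)+\sqrt{k/n}+\varepsilon^s.\tag{8}$$

Indeed, $N_j$ and $R_j$ contribute the last two terms. The centered multilinear term equals

$$\sum_{l=1}^jD^jF(\widetilde\nu)[x,\dots,x,X_l-x,X_{l+1},\dots,X_j].$$

After applying $A$ and conditioning on $X_{l+1},\dots,X_j$, the $l$th summand is a linear image of $X_l-x$. The linear map has rank at most $k$ and norm at most $C\|x\|^{l-1}\prod_{i>l}\|X_i\|$. This proves (8).

**Step 3: iteration.** Set $X^{(0)}=0$ and

$$X^{(t+1)}=X^{(t)}-\widehat D_\lambda^{-1}S_\lambda(X^{(t)}),$$

generating all copies on disjoint blocks. Write $x_t=\mathbb EX^{(t)}$ and $x^\circ=\nu^\circ-\widetilde\nu$. We claim that, for $0\le t\le T:=\lceil(s-1)/a\rceil$ and all $k$,

$$\|x_t-x^\circ\|\lesssim_\xi\varepsilon^{1+ta}+\varepsilon^s,\qquad v_k(X^{(t)})\lesssim_\xi\sqrt{k/n}+\varepsilon^s.\tag{9}$$

This holds at $t=0$. Suppose it holds at $t$. Taking $k=d$ gives $\|X^{(t)}\|_{L^2}\lesssim_\xi\varepsilon$, so (7) and (8) apply. The second bound at $t+1$ follows from (8) and $\|\widehat D_\lambda^{-1}\|\le1/\mu$.

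For the first bound, write $\Lambda(\widetilde\nu+x_t)=\bar D(x_t-x^\circ)$, where $\bar D$ averages $D\Lambda$ along the segment from $\nu^\circ$ to $\widetilde\nu+x_t$. Hölder continuity gives $\|\bar D-\widehat D_\lambda\|\lesssim_\xi\varepsilon^a$. By (7),

$$\big\|x_{t+1}-x^\circ-\widehat D_\lambda^{-1}(\widehat D_\lambda-\bar D)(x_t-x^\circ)\big\|\lesssim_\xi\varepsilon^s,$$

which completes the induction.

Finally, set $Y=S_g(X^{(T)})$. By (7) and (9), its conditional bias is $\lesssim_\xi\varepsilon^s$. By (8) and (9) with $k=p$, its conditional total variance is $\lesssim_\xi p/n+\varepsilon^{2s}$. Choose $q$ at least as large as the powers of $\xi$ in the squared bias and the variance, and average over $(\widetilde\nu,\widehat D)$. ∎

### A.3. Proof of Lemma 2

Split the sample into five blocks of size $n_0=\lfloor n/5\rfloor$. Taking $c_1$ small ensures $16N+1\le n_0$. Note that $N\ge4d$.

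**Step 1: localization.** On the first block, compute $\widetilde\nu$ from Lemma 5 with $q=4N$, and put $\Delta=\|\widetilde\nu-\nu^\circ\|$. Choose $R=C\sqrt{N/n}$ with $C$ large enough that

$$\|\Delta\|_{L^{4N}}\le R/4,\qquad\sigma\sqrt{2N/n_0}\le R.\tag{10}$$

Let $\mathcal B$ be the ball of radius $R$ about $\widetilde\nu$.

On the second block, compute $\widehat D$ at $\widetilde\nu$. Put $A=\widehat D_g\widehat D_\lambda^{-1}$ if $s>1$, and $A=0$ if $s=1$. The function $\Gamma=G-A\Lambda$ is $C$-Lipschitz and satisfies $\Gamma(\nu^\circ)=\tau$. This is the usual Neyman orthogonalization. Let $\mathbb E_0$ denote expectation given $\widetilde\nu$ and $\widehat D$.

Compute $\widehat\Gamma=\widehat G-A\widehat\Lambda$ on the third block, and the determinant estimate $\widehat V(\nu)$ of Lemma 4 on the fourth.

**Step 2: the kernel.** Put $\Omega=\zeta\sqrt{nN/d}\ge\sqrt n$. For a small constant $\gamma\in(0,1]$, let $U\in\mathbb R^d$ have independent coordinates with density

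$$t\mapsto c_\Omega\Big(\frac{\sin\Omega t}{\Omega t}\Big)^{2r+4}e^{-\gamma nt^2}.$$

Integrating over $|t|\le1/\Omega$ shows that $c_\Omega\lesssim\Omega$. It follows that

$$\|U\|_{L^{s\vee2}}\lesssim\frac{\sqrt d}{\Omega}=\frac{d}{\zeta\sqrt{nN}},\qquad\mathbb Ee^{\gamma n\|U\|^2}\le C^d.\tag{11}$$

The density of $U$ can be written as

$$\kappa_0(u)=c_\Omega^d\,\mathbb E_\omega e^{i\langle\omega,u\rangle},\qquad\omega=\Omega S+\sqrt{2\gamma n}\,W.$$

Here $W$ is standard Gaussian, each coordinate of $S$ is a sum of $2r+4$ uniform variables on $[-1,1]$, and all these variables are independent. Thus

$$\|\omega\|\le(2r+4)\zeta\sqrt{nN}+\sqrt{2\gamma n}\,\|W\|.$$

We have $\|W\|_{L^N}\lesssim\sqrt N$, $N!\ge(N/e)^N$ and $d\le\zeta^2N$. We may therefore fix $\gamma$ and take $\zeta_0$ small enough that

$$\frac{\mathbb E_\omega\|\omega\|^N}{N!}\le\{2e(\bar\eta+1)R\}^{-N},\qquad\mathbb E_\omega e^{2\sigma^2\|\omega\|^2/n_0}\le e^{C\zeta N}.\tag{12}$$

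The volume of $\mathcal B$ is at most $(CR/\sqrt d)^d$, so

$$|\mathcal B|\,c_\Omega^d\,\bar\eta^d\le(C\zeta N/d)^d\le e^{C\zeta N}.\tag{13}$$

Choose $\alpha_1,\dots,\alpha_{r+1}$ with $\sum_l\alpha_ll^j=\mathbf 1\{j=0\}$ for $0\le j\le r$. With $E_N(t)=\sum_{j<N}(it)^j/j!$, define

$$\kappa(u)=\sum_l\alpha_ll^{-d}\kappa_0(u/l),\qquad\kappa_N(u)=c_\Omega^d\sum_l\alpha_ll^{-d}\,\mathbb E_\omega E_N(\langle\omega,u\rangle/l).$$

Then $\int\kappa=1$, and $\kappa_N$ is a real polynomial by symmetry of $\omega$.

**Step 3: the estimator.** In $\kappa_N(u)$, replace each power $\langle\omega,u\rangle^j$ by the average of $\prod_{h=1}^j\langle\omega,\lambda(\nu,Z_{i_h})\rangle$ over distinct indices in the fifth block. This gives $\widehat\kappa(\nu)$ with mean $\kappa_N(\Lambda(\nu))$. Define

$$Y=\widehat\Gamma(\widetilde\nu)+\int_{\mathcal B}\{\widehat\Gamma(\nu)-\widehat\Gamma(\widetilde\nu)\}\,\widehat\kappa(\nu)\,\widehat V(\nu)\,d\nu.\tag{14}$$

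Let $\Xi=\{(1+\Delta/R)/(2e)\}^N$. By (10), $\|\Xi\|_{L^4}\le e^{-N}$. For $\nu\in\mathcal B$ we have $\|\Lambda(\nu)\|+R\le(\bar\eta+1)(R+\Delta)$. The inequality $|e^{it}-E_N(t)|\le|t|^N/N!$ and (12) then give

$$|\kappa(\Lambda(\nu))-\kappa_N(\Lambda(\nu))|\lesssim c_\Omega^d\,\Xi.\tag{15}$$

Apply Lemma 6 to $\langle\omega,\lambda(\nu,Z)\rangle/l$, whose variance is at most $\sigma^2\|\omega\|^2$. Minkowski's inequality in $\omega$, (10) and (12) give

$$\{\mathbb E_0\widehat\kappa(\nu)^2\}^{1/2}\lesssim c_\Omega^d\,(e^{C\zeta N}+\Xi).\tag{16}$$

**Step 4: bias.** The last three blocks are independent, so

$$\mathbb E_0Y=\Gamma(\widetilde\nu)+\int_{\mathcal B}\{\Gamma(\nu)-\Gamma(\widetilde\nu)\}\,\kappa_N(\Lambda(\nu))\det D\Lambda(\nu)\,d\nu.$$

Replace $\kappa_N$ by $\kappa$, and then $\mathcal B$ by $\mathbb R^d$. The change of variables $u=\Lambda(\nu)$ is valid for a bi-Lipschitz bijection. Since $\int\kappa=1$ and $\mathbb EU=0$, the resulting expression equals

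$$\sum_l\alpha_l\,\mathbb E\,G(\Lambda^{-1}(lU)).$$

By Lemma 7 and the choice of the $\alpha_l$, this differs from $\tau$ by at most $C\mathbb E\|U\|^s\le C_\zeta\{d^2/(nN)\}^{s/2}$.

By (13) and (15), the first replacement has expected cost at most $CRe^{C\zeta N}\mathbb E\Xi\le CRe^{C\zeta N-N}$. The second has expected cost at most

$$C\sum_l\mathbb E[T_l\mathbf 1\{T_l>R\}],\qquad T_l=\|\Lambda^{-1}(lU)-\widetilde\nu\|\le\Delta+\frac{(r+1)\|U\|}\mu.$$

Since $\sqrt d/\Omega\le\sqrt{d/n}$, (10) and (11) yield

$$\|T_l\|_{L^2}\lesssim R,\qquad\mathbb P(T_l>R)\le2^{-4N}+C^de^{-c\gamma N}.$$

Apply the Cauchy–Schwarz inequality, recall $d\le\zeta^2N$, and decrease $\zeta_0$. Both costs are then at most $CRe^{-cN}$ with $c$ independent of $\zeta$. Since $R^2e^{-2cN}\lesssim e^{-cN}/n$, the bias bound follows with $c_1\le c$.

**Step 5: second moment.** Put $M=R+\Delta$ if $s=1$, and otherwise

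$$M=(R+\Delta)\big\{\|\widehat D-DF(\widetilde\nu)\|+(R+\Delta)^a+n^{-1/2}\big\}.$$

Since $\sqrt{d/n}\lesssim R\lesssim1$, Lemma 4, (10) and Hölder's inequality give $\|M\|_{L^4}\lesssim R^{1+a}$.

For $s>1$, the choice of $A$ gives $D\Gamma(\widetilde\nu)=[I,-A]\{DF(\widetilde\nu)-\widehat D\}$. Hölder continuity of $D\Gamma$, or the Lipschitz bound when $s=1$, shows that

$$\|\Gamma(\nu)-\Gamma(\widetilde\nu)\|\lesssim M\quad\text{whenever }\|\nu-\widetilde\nu\|\le R+\Delta.$$

In particular, $\|\Gamma(\widetilde\nu)-\tau\|\lesssim M$. For $\nu\in\mathcal B$, the increment $\widehat\Gamma(\nu)-\widehat\Gamma(\widetilde\nu)$ averages $n_0$ independent vectors of norm at most $CR$. Its conditional $L^2$ norm is therefore $\lesssim M$ as well.

By independence, Minkowski's inequality, (13) and (16), the integral in (14) has conditional $L^2$ norm at most $CMe^{C\zeta N}(1+\Xi)$. Also, $\mathbb E_0\|\widehat\Gamma(\widetilde\nu)-\Gamma(\widetilde\nu)\|^2\lesssim p/n$. Hence

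$$\mathbb E\|Y-\tau\|^2\lesssim p/n+R^{2+2a}e^{C\zeta N}.$$

Finally, $R^{2+2a}\lesssim N^2n^{-1-a}\le C_\zeta e^{\zeta N}n^{-1-a}$. ∎

### A.4. Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** Apply Theorem 1 on each device to $f(\theta,z)=(\theta,\nabla\ell(\theta,z))$, whose target is $\theta_j^*$. Write $\rho=\rho_{p+d,p+d}(m)$. The vector $\sum_jw_j(Y_j-\theta_j^*)$ has squared mean $\lesssim W^2\rho$. By independence, its total variance is $\lesssim m\rho\sum_jw_j^2=W^2\rho$. ∎

**Proof of Theorem 2.** Let $\theta$ and $\theta'$ minimize $L_j$ over $\nu$ at $\phi$ and $\phi'$. Then $\nabla L_j(\theta)=(\nabla Q_j(\phi),0)$, and likewise at $\theta'$. Strong convexity and co-coercivity of $L_j$ give

$$\langle\nabla Q_j(\phi)-\nabla Q_j(\phi'),\phi-\phi'\rangle\ge\mu\|\phi-\phi'\|^2\vee\eta^{-1}\|\nabla Q_j(\phi)-\nabla Q_j(\phi')\|^2.$$

Thus $Q_j$ is $\mu$-strongly convex with an $\eta$-Lipschitz gradient.

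Write $h_t=\|\phi_{j_t}^*-\phi_k^*\|$, $u_t=\phi^{(t)}-\phi_k^*$ and $\rho=\rho(m)$. The first bound in (5) when $p\ge d$, and Theorem 1 when $p<d$, give

$$\mathbb E\|u_1\|^2\lesssim h_1^2+\rho(1)\lesssim h_1^2+m\rho.$$

The last step uses $b(1)\le(1+\log m)^sb(m)$.

The data of device $j_t$ are independent of $\phi^{(t-1)}$, and $\|\nabla Q_{j_t}(\phi_k^*)\|\le\eta h_t$. Conditionally on the past, Theorem 1 and Young's inequality give

$$\langle\mathbb EY_t,u_{t-1}\rangle\ge\tfrac34\mu\|u_{t-1}\|^2-C(h_t^2+\rho),\qquad\mathbb E\|Y_t\|^2\le2\eta^2\|u_{t-1}\|^2+C(h_t^2+m\rho).$$

Since $\gamma_t\le\mu/(4\eta^2)$,

$$\mathbb E\|u_t\|^2\le(1-\mu\gamma_t)\mathbb E\|u_{t-1}\|^2+C\gamma_t(h_t^2+\rho)+C\gamma_t^2m\rho.$$

The weights $A_t=(t+t_0)(t+t_0-1)$ satisfy $A_t(1-\mu\gamma_t)=A_{t-1}$. Multiplying by $A_t$ and summing gives $m^2\,\mathbb E\|u_m\|^2\lesssim m\sum_th_t^2+m^2\rho$, which is (3). ∎

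## Appendix B. Lower Bounds

Throughout, $\bar\mu=(\mu+\eta)/2$, $e_i$ is the $i$th coordinate vector, and $\phi_1$ is the first coordinate of $\phi$.

### B.1. Hard Instances

**Lemma 3** *Let $d\le n$, $m\in\mathbb N$ and $0<T\le\infty$. There is a loss satisfying Assumption 1 for which every estimator has risk $\gtrsim T^2\wedge\rho(m)$ on some instance in $\mathcal P_m(\ell)$ with $\|\phi^*\|\le T$. This loss also admits a distribution satisfying Assumptions 2 and 3 with $\phi^*=0$.*

**Proof.** We treat the two terms of $\rho(m)$ separately and use the loss belonging to the larger one.

*The pooled term.* Let $\ell(\theta,z)=\mu\|\theta\|^2/2-\langle z,\phi\rangle$ and $Z\sim N(\mu\phi^*,\sigma^2I_p)$ on every device. Draw $\phi^*$ uniformly from $\{-t,t\}^p$, where $t=(T/\sqrt p)\wedge\{\sigma/(\mu\sqrt{nm})\}$. Any rule mistakes the sign of each coordinate with probability at least $\mathbb P(N(0,1)>1)$. The risk is therefore $\gtrsim pt^2\asymp T^2\wedge\{p/(nm)\}$. The centered Gaussian has $\phi^*=0$.

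*The floor, Step 1: two populations.* Put $J=d+\lceil n\wedge\log m\rceil\le2n$ and $t=\sqrt{J/(100n)}<1$. For $x\in[-t,t]^d$, define

$$P_x(Z=\pm\sigma\sqrt d\,e_i)=\frac{1\pm x_i}{2d},\qquad i\in[d].$$

Then $\mathbb E_xZ=\sigma x/\sqrt d$ and $\mathbb E_xZZ^\top=\sigma^2I$.

Let $\delta=td^{3/2}/(18J)$. A ball of radius $\delta$ has volume at most $(\delta\sqrt{2\pi e/d})^d$. A maximal $\delta$-separated subset of the cube therefore has at least $\{t\sqrt d/(3\delta)\}^d=(6J/d)^d$ points. The polynomials of degree at most $J$ form a space of dimension

$$\binom{J+d}{d}\le(2eJ/d)^d<(6J/d)^d.$$

Hence some nonzero signed measure on this subset annihilates all such polynomials. Its total mass is zero. Normalizing its positive and negative parts gives probability measures $\Pi_+$ and $\Pi_-$ with disjoint supports and equal moments up to degree $J$. Write $\operatorname{sgn}(x)=\pm1$ on the support of $\Pi_\pm$.

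*Step 2: indistinguishability.* Let $M_\pm=\int P_x^{\otimes n}\,d\Pi_\pm(x)$ and $\Pi=\Pi_+-\Pi_-$. Under $P_0$, the likelihood ratios of $P_x$ and $P_{x'}$ have inner product $1+\langle x,x'\rangle/d$. By the Cauchy–Schwarz inequality and moment matching,

$$4\|M_+-M_-\|_{\mathrm{TV}}^2\le\iint\Big(1+\frac{\langle x,x'\rangle}d\Big)^nd\Pi(x)\,d\Pi(x')\le4\sum_{J<j\le n}\binom njt^{2j}.$$

If $J\ge n$, the sum is empty. Otherwise $J\ge1+\log m$, and the $j$th summand is at most $(e/100)^j\le e^{-3j}$. In both cases $\|M_+-M_-\|_{\mathrm{TV}}\le1/(2m)$, so

$$\|M_+^{\otimes m}-M_-^{\otimes m}\|_{\mathrm{TV}}\le1/2.\tag{17}$$

*Step 3: the loss.* For $x$ in either support, let $\nu_x=\sigma x/(\bar\mu\sqrt d)$. These points are $2h$-separated for $h=cd/\sqrt{nJ}\le1$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $u=c'(h^s\wedge T)$ with a small constant $c'<1/2$, define

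$$\ell(\theta,z)=\frac{\bar\mu}2\|\theta\|^2-\langle z,\nu\rangle-\bar\mu u\sum_x\operatorname{sgn}(x)\,\phi_1\,\chi\Big(\frac{\|\theta-(0,\nu_x)\|^2}{h^2}\Big),\qquad z\in\mathbb R^d.$$

The summands vanish outside disjoint open balls. The derivatives of $y\mapsto y_1\chi(\|y\|^2)$ have operator norms bounded independently of the dimension. Thus the $j$th derivative of the last term has norm at most $C_jc'h^{s+1-j}$.

For small $c'$, the case $j=2$ gives Assumption 1. When $s>1$, the cases $3\le j\le r+1$ give the derivative bounds in Assumption 3. The cases $j=r+1$ and $j=r+2$ bound the increment of the $(r+1)$th derivative by

$$Cc'\big(h^{s-r}\wedge h^{s-r-1}\|\theta-\theta'\|\big)\le Cc'\|\theta-\theta'\|^{s-r},$$

which gives the Hölder condition. Assumption 2 holds because $\operatorname{Cov}_xZ\preceq\sigma^2I$.

Under $P_x$, the gradient of the risk vanishes at $(\operatorname{sgn}(x)ue_1,\nu_x)$, since $u<h/2$. Hence $\phi^*=\operatorname{sgn}(x)ue_1$.

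Now choose a uniform sign and draw $x_1,\dots,x_m$ independently from the corresponding $\Pi_\pm$. Every resulting instance lies in $\mathcal P_m(\ell)$, with $\phi^*=\pm ue_1$. By (17), any rule mistakes the sign with probability at least $1/4$. The risk is thus at least $u^2/4\gtrsim T^2\wedge b(m)$.

Finally, a point mass at any sufficiently distant $z$ has minimizer $(0,z/\bar\mu)$. ∎

### B.2. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** For $d\le n$, combine Theorem 2 with Lemma 3, taking $m=K$ and $T=\infty$. For $d>n$, apply Lemma 3 with $n$ specific coordinates and add $\bar\mu/2$ times the squared norm of the remaining coordinates to the loss. With $n$ specific coordinates, $b(K)\ge2^{-s}$. ∎

**Proof of Theorem 4.** The upper bound follows from (3) and (4). For $m=1$, the first term in (3) vanishes, which gives the bound $\rho(1)$.

For the lower bound, let $\mathcal U$ denote the claimed rate and put $a_m=H^2(m/K)^{2\beta}$. If $a_K<\rho(K)$, then $\mathcal U\le2\rho(K)$. Exactly shared components satisfy (4), so Theorem 3 suffices.

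Otherwise, let $m$ be the smallest index with $a_m\ge\rho(m)$. If $m=1$, then $\mathcal U\le\rho(m)$. If $m>1$, then $\mathcal U\le2\rho(m-1)\lesssim\rho(m)$.

Choose a set $S\ni k$ of $\lceil m/2\rceil$ devices. Let each device rank itself first, then the rest of its own group ($S$ or its complement), and then the other group. Every rank across the two groups is at least $m/2$. On $S$, use the instances of Lemma 3 with $T=H\{m/(2K)\}^\beta$. Give the other devices a fixed distribution with shared component zero. Then (4) holds, and the data outside $S$ are only independent randomization. Since $\rho$ is nonincreasing,

$$\mathcal R_{K,\beta}\gtrsim(4^{-\beta}a_m)\wedge\rho(\lceil m/2\rceil)\ge4^{-\beta}\rho(m)\gtrsim\mathcal U.\qquad\blacksquare$$

### B.3. Proof of Proposition 1

Let $\psi(\nu)=1-e^{-\|\nu\|^2}$, let $Z\sim N(0,\sigma^2I_d)$ on every device, and take

$$\ell(\theta,z)=\frac{\bar\mu}2\|\theta\|^2-\langle z,\nu\rangle-c\bar\mu\sin(\phi_1)\psi(\nu).$$

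For a small constant $c\le1/2$, Assumptions 1–3 hold and $\theta_k^*=0$.

Let $\bar Z_k$ be the local sample mean. Since $\|\nabla\psi(\nu)\|\le2\|\nu\|$, stationarity in $\nu_k$ gives $\|\widehat\nu_k\|\ge\|\bar Z_k\|/(2\bar\mu)$. Stationarity in $\phi_1$ gives

$$\widehat\phi_1=c\cos(\widehat\phi_1)\frac1K\sum_k\psi(\widehat\nu_k).$$

In particular, $|\widehat\phi_1|\le1/2$, and therefore

$$\mathbb E\widehat\phi_1\ge\frac c2\Big\{1-\Big(1+\frac{\sigma^2}{2\bar\mu^2n}\Big)^{-d/2}\Big\}\gtrsim\frac dn.$$

Jensen's inequality completes the proof. ∎

## Appendix C. Technical Lemmas

Lemmas 4, 5 and 7 concern a local system.

**Lemma 4** *For Lebesgue-almost every $\nu$, the Jacobian $Df(\nu,Z)$ exists almost surely and has mean $DF(\nu)$. Its average $\widehat D=(\widehat D_g,\widehat D_\lambda)$ over $n_0$ samples satisfies*

$$\|\widehat D\|\le\bar\eta,\qquad\|\widehat D_\lambda^{-1}\|\le1/\mu,\qquad\|\widehat D-DF(\nu)\|_{L^q}\le C_q\sqrt{d/n_0}.$$

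*Let $\widehat V(\nu)$ be the determinant of the matrix whose $i$th row is the $i$th row of $D\lambda(\nu,Z_i)$, for independent $Z_1,\dots,Z_d$. Then $|\widehat V(\nu)|\le\bar\eta^d$ and $\mathbb E\widehat V(\nu)=\det D\Lambda(\nu)>0$.*

**Proof.** The first claim follows from Rademacher's theorem, Fubini's theorem and dominated convergence. The bounds $\|Df\|\le\bar\eta$ and $\langle v,D\lambda\,v\rangle\ge\mu\|v\|^2$ are preserved by averaging. The latter bounds the inverse and excludes nonpositive real eigenvalues, so $\det D\Lambda>0$.

The matrix $Df$ has $d$ columns, so its Frobenius norm is at most $\bar\eta\sqrt d$. The Frobenius error of $\widehat D$ thus has mean at most $\bar\eta\sqrt{d/n_0}$ and bounded differences $2\bar\eta\sqrt d/n_0$. McDiarmid's inequality gives the moment bound.

The claims about $\widehat V$ follow from Hadamard's inequality and multilinearity of the determinant. ∎

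**Lemma 5** *For integers $q\ge d$ and $n_0\ge4q+1$, there is an estimator $\widetilde\nu$ based on $n_0$ samples that has a Lebesgue density and satisfies $\|\widetilde\nu-\nu^\circ\|_{L^q}\le C\sqrt{q/n_0}$, with $C$ independent of $q$.*

**Proof.** Form $M=4q+1$ blocks of size at least $n_0/(2M)$, with averages $\widehat\Lambda_1,\dots,\widehat\Lambda_M$. Let $\mathcal E$ be a $\mu/(2\bar\eta)$-net of the unit sphere with $|\mathcal E|\le C^d$, and put

$$T(\nu)=\max_{v\in\mathcal E}\big|\operatorname{med}_j\langle v,\widehat\Lambda_j(\nu)\rangle\big|.$$

If $v$ is the net point nearest the direction of $\nu-\nu^\circ$, then $\langle v,\widehat\Lambda_j(\nu)-\widehat\Lambda_j(\nu^\circ)\rangle\ge\mu\|\nu-\nu^\circ\|/2$ for every $j$. Hence

$$\mu\|\nu-\nu^\circ\|/2\le T(\nu)+T(\nu^\circ).$$

The function $T$ is thus continuous and coercive, and a measurable minimizer lies within $4T(\nu^\circ)/\mu$ of $\nu^\circ$. Chebyshev's inequality and a union bound give, for $t\ge1$,

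$$\mathbb P\big(T(\nu^\circ)>t\sigma\sqrt{2M/n_0}\big)\le C^d2^Mt^{-4q}\le(C'/t)^{4q}.$$

Integrating this tail proves the moment bound. Adding an independent vector uniform on the ball of radius $n_0^{-1/2}$ supplies the density. ∎

**Lemma 6** *Let $X_1,\dots,X_{n_0}$ be i.i.d. real variables with mean $t$ and variance at most $v^2$, and let $N\le n_0/2$. Obtain $\widehat E$ from $E_N(t)=\sum_{j<N}(it)^j/j!$ by replacing $t^j$ with the average of $X_{i_1}\cdots X_{i_j}$ over distinct indices. Then*

$$\|\widehat E\|_{L^2}\le\sqrt2\,e^{2v^2/n_0}+\frac{(|t|+v\sqrt{2N/n_0})^N}{N!}.$$

**Proof.** Let $V_j$ be the corresponding average for the centered variables $X_i-t$. Expanding the products gives $\widehat E=\sum_{j<N}E_N^{(j)}(t)V_j/j!$. With $y=v\sqrt{2/n_0}$,

$$\|V_j\|_{L^2}^2\le\frac{v^{2j}}{\binom{n_0}j}\le j!\,y^{2j},\qquad|E_N^{(j)}(t)|=|E_{N-j}(t)|\le1+\frac{|t|^{N-j}}{(N-j)!}.$$

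Therefore

$$\|\widehat E\|_{L^2}\le\sum_{j<N}\frac{y^j}{\sqrt{j!}}+\sum_{j<N}\frac{|t|^{N-j}y^j}{(N-j)!\sqrt{j!}}.$$

The first sum is at most $\sqrt2e^{y^2}$, by the Cauchy–Schwarz inequality with weights $2^{-j}$. For the second, use $1/\sqrt{j!}\le N^{j/2}/j!$ and the binomial theorem. ∎

**Lemma 7** *There is a polynomial map $P$ of degree at most $r$ with $P(0)=\tau$ and $\|G(\Lambda^{-1}(u))-P(u)\|\lesssim\|u\|^s$ for all $u\in\mathbb R^d$.*

**Proof.** The map $\Lambda^{-1}$ is $1/\mu$-Lipschitz, which settles $s=1$.

For $s>1$, put $\Psi=G\circ\Lambda^{-1}$. The inverse function theorem gives $D\Psi=\{DG\,(D\Lambda)^{-1}\}\circ\Lambda^{-1}$. Repeated differentiation expresses $D^r\Psi$ as a sum of compositions of $(D\Lambda)^{-1}$, $D^jG$ and $D^j\Lambda$, $1\le j\le r$, evaluated at $\Lambda^{-1}(u)$. The numbers of terms and factors depend only on $r$.

Each factor is bounded and $(s-r)$-Hölder in operator norm. For $j=r$ this is assumed. For $j<r$ the factor is bounded and Lipschitz. For the inverse it follows from $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$.

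Operator norms are submultiplicative under composition, so $D^r\Psi$ is $(s-r)$-Hölder with a dimension-free constant. Take $P$ to be the Taylor polynomial of $\Psi$ at zero. ∎
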